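\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\hr}{\leq_{\mathrm{hr}}}
\newcommand{\rh}{\leq_{\mathrm{rh}}}
\newcommand{\st}{\leq_{\mathrm{st}}}
\newcommand{\Fb}{\bar F}
\newcommand{\eps}{\varepsilon}

\title{A characterization of the hazard rate order for long sums,
with applications to random sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the sums of $n$ independent copies of two non-negative random
variables $X$ and $Y$ are ordered in hazard rate for large $n$. No aging
property is assumed. We require that $Y$ has a mildly regular density on
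$(0,\infty)$ and that the two laws are strictly separated, in a specified sense,
at the origin and in the right tail. Then the order holds for some $n$ if and
only if it holds for all large $n$, and this happens exactly when the Laplace
transforms and the Esscher means of $X$ and $Y$ are strictly ordered. As an
application, stochastically ordered claims with bounded supports and bounded
densities, strictly separated at the origin, give hazard rate ordered compound
Poisson and compound negative binomial sums in all large portfolios. We also
prove two non-asymptotic results. The hazard rate order is preserved under
independent summation as soon as the larger summands are IFR. It is preserved
under random summation with a discrete IFR index when a constant separates the
hazard rates of the two sequences of summands.
\end{abstract}

\noindent 2020 Mathematics Subject Classification: 60E15; 60F10; 60G50; 62N05.

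\medskip
\noindent{\it Keywords and phrases}: Hazard rate order; Convolution; Esscher
transform; Random sum; Large deviations; IFR distribution

\section{Introduction}

The hazard rate order ($\hr$) compares two lifetimes, or two risks,
conditionally on exceeding any given level. Unlike the usual stochastic order
($\st$), it is not closed under convolution. This is a serious limitation, since
lifetimes of standby systems and aggregate claims are sums. The standard closure
theorem asks the summands on both sides to have increasing failure rate (IFR);
see Shaked and Shanthikumar \cite[Thm.~1.B.4]{SS}. Sang\"uesa \cite{San} has
recently treated its continuous and discrete versions together, allowing one
exceptional summand on each side. For random sums, comparisons are available
when only the index changes (\cite[Thm.~1.B.7]{SS}, Derbazi \cite{Der}) or
within particular families (Yu \cite{Yu}). When the summands change as well, the
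general tool is a theorem of Shanthikumar and Yao \cite[Thm.~3.11]{SY},
simplified and extended in \cite[Thm.~5.4]{San}. We will see that, for
non-negative i.i.d.\ summands and an unbounded index, its hypothesis forces the
two summand laws to coincide, apart from degenerate cases
(Proposition~\ref{prrigid}). Thus it cannot compare two compound Poisson sums
with different claim distributions.

For the usual stochastic order, the behavior of long sums is understood. Aubrun
and Nechita \cite[Lemma~2.4 and Prop.~2.5]{AN} showed that it is governed by the
moment generating functions and the means, provided that the endpoints of the
supports are strictly ordered. See Fritz \cite{Fr} for an extension to groups
and Mu et al.\ \cite{MPST} for a related result on added noise. Our purpose is
to solve the corresponding problem for the hazard rate order. This requires
control of the derivative of the logarithm of the tail at every point, which a
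large deviation principle does not give, and the resulting criterion is
different.

We make three contributions. First, we characterize the hazard rate order
between long i.i.d.\ sums of non-negative random variables
(Theorem~\ref{thmain}). The assumptions are a regularity condition on the
density of the larger variable and strict separation of the two laws at both
ends. Supports may be unbounded, both laws may have an atom at zero, and the
larger one may be heavy tailed. The order then holds for some $n$ if and only if
it holds for all large $n$, if and only if the Laplace transforms and the
Esscher means are strictly ordered. Second, we remove every assumption on the
smaller summands from the classical closure theorem, and show that the same
cannot be done for the larger ones (Theorem~\ref{thone} and
Example~\ref{exupper}). Third, we compare random sums with different summands
and unbounded indices. One result is non-asymptotic, and applies to discrete IFR
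indices and hazard rates separated by a constant (Theorem~\ref{thsep}). The
other concerns large portfolios. It shows that Poisson summation turns $\st$
into $\hr$ for claims strictly separated at the origin, if they are bounded with
bounded densities or satisfy a regularity and tail separation condition
(Theorem~\ref{thpois}).

Section~\ref{semain} states the characterization and illustrates it.
Section~\ref{sesum} deals with a fixed number of summands, and its result is
used in Section~\ref{seproof} to prove the characterization. Random sums are
studied in Section~\ref{serandom}.

\section{Main result}\label{semain}

For a random variable $Z$, let $F_Z$ be its distribution function,
$\Fb_Z=1-F_Z$, and $b_Z\le\infty$ the right endpoint of its support. We write
$f_Z=F_Z'$ for the density of the absolutely continuous part of its law, and
$r_Z=f_Z/\Fb_Z$ on $(-\infty,b_Z)$. Statements about $f_Z$ and $r_Z$ are
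understood up to Lebesgue null sets. Monotonicity is meant in the wide sense,
and the terms of a sum are independent unless the context says otherwise. We set
\[
K_Z(\theta)=\log Ee^{\theta Z},\qquad
K_Z'(\theta)=\frac{E[Ze^{\theta Z}]}{Ee^{\theta Z}} .
\]
The second quantity is the \emph{Esscher mean}. For $Z\ge0$ it is defined, with
values in $[0,\infty]$, whenever $K_Z(\theta)<\infty$.

\begin{defn}
We write $X\st Y$ if $\Fb_X\le\Fb_Y$, and $X\hr Y$ if
\begin{equation}\label{eqhr}
\Fb_X(y)\Fb_Y(x)\le \Fb_X(x)\Fb_Y(y),\qquad x\le y .
\end{equation}
A random variable $Z$ is IFR if $\Fb_Z$ is log-concave.
\end{defn}

We will use the following known facts.
\begin{enumerate}[(P1)]
\item If $X\hr Y$, then $X\st Y$ and $r_X\ge r_Y$ on $(-\infty,b_X)$.
Conversely, let $X,Y\ge0$, with $Y$ absolutely continuous on $(0,\infty)$,
$P(X=0)\ge P(Y=0)$ and $b_X\le b_Y$. If $r_X\ge r_Y$ on $(0,b_X)$, then
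$X\hr Y$. This is a case of the density criterion in \cite[Thm.~2.2]{San}.
\item If $X\hr Y$ and $Z$ is IFR, then $X+Z\hr Y+Z$. Sums of IFR variables are
IFR. Hence $\hr$ is preserved under summation when all the summands are IFR
(\cite[Section~1.B]{SS}, \cite[Section~4]{San}).
\item A mixture of laws that are all $\hr Y$ is $\hr Y$, because (\ref{eqhr}) is
linear in $\Fb_X$.
\end{enumerate}

Let $X$ and $Y$ be non-negative, with $p=P(X=0)$ and $q=P(Y=0)$. Let $T_n$ and
$S_n$ be the sums of $n$ independent copies of $X$ and $Y$, respectively. We
consider three assumptions.

\begin{enumerate}[(H1)]
\item \emph{Regularity.} $Y$ is absolutely continuous on $(0,\infty)$, and for
each $\delta>0$ there is $C$ such that $f_Y(x)\le C\Fb_Y(x-1)$ for $x\ge\delta$.
\item \emph{Separation at the origin.} There are $\alpha,\delta,c,d>0$ such that
\[
f_X(x)\ge cx^{\alpha-1},\qquad f_Y(x)\le dx^{\alpha-1},\qquad 0<x<\delta,
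\]
and either $p>q$, or $p=q$ and $c>d$.
\item \emph{Separation in the right tail.} One of the following holds.
\begin{enumerate}[(a)]
\item $b_X=b_Y=\infty$ and
$\limsup_{x\to\infty}r_Y(x)<\liminf_{x\to\infty}r_X(x)$.
\item $b_X<b_Y\le\infty$ and $\liminf_{x\uparrow b_X}r_X(x)>0$.
\item $b_X=b_Y=\infty$, $q=0$, $f_Y$ is bounded, and
\[
\limsup_{x\to\infty}m(x)r_Y(x)<\liminf_{x\to\infty}m(x)r_X(x)
\]
for some positive convex function $m$, defined for large $x$, that tends to $0$.
\end{enumerate}
\end{enumerate}

Condition (H1) holds if $f_Y$ is locally bounded on $(0,\infty)$ and, for large
$x$, either $f_Y$ is decreasing or $r_Y$ is bounded. Case (a) of (H3) covers
exponential tails with different rates and allows $Y$ to be heavy tailed. Case
(c) is meant for tails of Weibull, Gaussian or Gompertz type. The law of $X$ may
have a singular part, and no ordering of $r_X$ and $r_Y$ is imposed between the
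two ends.

\begin{thm}\label{thmain}
Let $X,Y\ge0$ satisfy {\rm (H1)--(H3)}. The following are equivalent.
\begin{enumerate}[(i)]
\item $T_n\hr S_n$ for some $n\ge1$.
\item $T_n\hr S_n$ for all sufficiently large $n$.
\item The following two conditions hold:
\begin{align}
K_X(\theta)&>K_Y(\theta)&&\text{for all }\theta<0,\label{eqlap}\\
K_X'(\theta)&<K_Y'(\theta)&&\text{for all }\theta\ge0\text{ such that }
K_Y(\theta)<\infty.\label{eqess}
\end{align}
\end{enumerate}
\end{thm}

The proof is given in Section~\ref{seproof}. Taking $n=1$ in (i), we see that
under (H1)--(H3) the relation $X\hr Y$ is inherited by all long sums, with no
aging assumption.

\begin{rem}
The direction of the inequalities at the ends is forced. Indeed, (i) implies
$p\ge q$, $b_X\le b_Y$, $K_X\ge K_Y$ on $(-\infty,0)$ and $K_X\le K_Y$ on
$(0,\infty)$. Suppose that both laws are absolutely continuous, with
$f_X(x)\sim cx^{\alpha-1}$ and $f_Y(x)\sim dx^{\beta-1}$ at $0$, and that their
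hazard rates have finite limits at infinity. Letting $\theta\to-\infty$ gives
$\alpha<\beta$, or $\alpha=\beta$ and $c\ge d$. Comparing the abscissas of
convergence gives $r_X(\infty)\ge r_Y(\infty)$. Hence, for absolutely continuous
phase-type laws or finite gamma mixtures, Theorem~\ref{thmain} decides every
case except those with an exact tie at one of the ends.
\end{rem}

\begin{example}
The hazard rates of the summands may cross. Let $Y$ be exponential with mean
$1$. Let $X$ have hazard rate $0$ on $[s,2s]$ and $2$ on the rest of
$(0,\infty)$, where $s>0$ is arbitrary. Then (H1)--(H3) hold, and $X\st Y$ gives
(\ref{eqlap}). For $0\le\theta<1$, put $\tau=1-\theta$, $z=e^{-(1+\tau)s}$ and
$w=e^{-2\tau s}\ge z$. We have $Ee^{\theta X}=2(1-z+w)/(1+\tau)$, so that
\[
K_X'(\theta)=\frac1{1+\tau}+\frac{s(2w-z)}{1-z+w}
\le\frac1{2\tau}+\frac1{e\tau}<\frac1\tau=K_Y'(\theta).
\]
Thus $T_n\hr S_n$ for all large $n$, although this fails for $n=1$.
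\end{example}

\begin{example}\label{exnever}
The usual stochastic order is not enough. Let $\xi$ be Bernoulli with mean $1/2$
and let $E_0$ be an independent exponential variable with mean $1$. Put
$X=3\xi+E_0/20$ and $Y=2+\xi+E_0/10$. Then $X\st Y$, and (H1), (H2), (H3a) hold.
However, $K_X'(1)>2.9>K_Y'(1)$, so $T_n\hr S_n$ fails for every $n$.
\end{example}

\begin{example}
Condition (H3) cannot be omitted. Let $\Fb_X(x)=(1+x)^{-4}$ and
$\Fb_Y(x)=(1+x)^{-3}$ for $x\ge0$. Then $X\hr Y$, and (H1), (H2) and (iii) hold.
For $a>EX=1/3$ we have $\Fb_{T_n}(na)\sim n\Fb_X(n(a-1/3))$ (see \cite{Nag}).
Hence $\Fb_{T_n}(0.6n)/\Fb_{T_n}(0.4n)\to4^{-4}$. The same ratio for $S_n$ tends
to $0$, because $EY=1/2$. So $T_n\hr S_n$ fails for all large $n$.
\end{example}

\section{Preservation of the hazard rate order under summation}\label{sesum}

We begin with a comparison that is valid for any number of summands. The proof
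applies (P2) conditionally, through the standard representation of $\hr$ by
independent minima. The analogous statement for the likelihood ratio order and
log-concave densities follows from a theorem of Efron \cite{Ef}.

\begin{thm}\label{thone}
Let $X_1,\dots,X_n$ be independent, and let $W_1,\dots,W_n$ be independent and
IFR. If $X_i\hr W_i$ for all $i$, then $X_1+\dots+X_n\hr W_1+\dots+W_n$.
\end{thm}

\begin{proof}
Consider $\Fb_{X_i}/\Fb_{W_i}$, defined as $0$ on $[b_{W_i},\infty)$. This
function is decreasing and right-continuous, and tends to $1$ at $-\infty$. It
is therefore the survival function of a variable $V_i$ with values in
$(-\infty,\infty]$. Taking all the $V_i$ and $W_i$ independent, $X_i$ has the
law of $\min(W_i,V_i)$. For fixed $v_i$, the variable $\min(W_i,v_i)$ is IFR and
is $\hr W_i$. By (P2), $\sum_i\min(W_i,v_i)\hr\sum_iW_i$. We conclude by mixing
over $(v_1,\dots,v_n)$ and using (P3).
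\end{proof}

\begin{rem}
The same proof applies to discrete IFR variables $W_i$ and integer-valued $X_i$,
using \cite[Thm.~4.12]{San}. A change of sign gives the dual result: the
reversed hazard rate order $\rh$ is preserved under summation when the
\emph{smaller} summands have log-concave distribution functions.
\end{rem}

\begin{example}\label{exupper}
It is not enough that the smaller summands be IFR. Let $E_0$ be exponential with
mean $1$ and $W=\min(E_0,2)$. Let $Y=E_0$ if $E_0\le1/2$, and $Y=2$ otherwise.
Then $W$ is IFR and $W\hr Y$. For independent copies,
$\Fb_{W_1+W_2}(t)=(5-t)e^{-t}$ on $(2,4)$. Just to the right of $2$, the density
and survival function of $Y_1+Y_2$ tend to $2e^{-1/2}$ and $1-(1-e^{-1/2})^2$.
Hence
\[
r_{W_1+W_2}(2+)=\frac43<\frac{2}{2-e^{-1/2}}=r_{Y_1+Y_2}(2+).
\]
Since $W-x\hr Y$ for all $x\ge0$, this also shows that the up shifted hazard
rate order (see \cite{HZ,NMC}) is not closed under convolution.
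\end{example}

The next bounds are uniform in $n$. For the limiting hazard rate of a fixed
convolution, see Block et al.\ \cite{BLS}.

\begin{lem}\label{letail}
Let $X,Y\ge0$ be unbounded, and let $x_0>0$, $c>0$, $n\ge1$.
\begin{enumerate}[(a)]
\item If $r_X\ge c$ on $(x_0,\infty)$, then $r_{T_n}(na)\ge c-1/(a-x_0)$ for
every $a>x_0$ such that $F_{T_n}$ is differentiable at $na$.
\item If $Y$ is absolutely continuous on $(0,\infty)$ and $r_Y\le c$ on
$(x_0,\infty)$, then $r_{S_n}\le c$ on $(nx_0,\infty)$.
\end{enumerate}
\end{lem}

\begin{proof}
In (a) we have $X\hr x_0+E_0/c$, with $E_0$ exponential of mean $1$. By
Theorem~\ref{thone}, $T_n\hr nx_0+\Gamma$, where $\Gamma$ is gamma with shape
$n$ and rate $c$. As $f_\Gamma$ is log-concave,
$r_\Gamma(y)\ge-(\log f_\Gamma)'(y)=c-(n-1)/y$, and (a) follows.

In (b), the event $\{S_n>nx_0\}$ forces some summand to exceed $x_0$. Condition
on the first index for which this happens and on the other summands. Then $S_n$
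is a translate of $(Y\mid Y>x_0)$, whose density is everywhere at most $c$ times
its survival function. This inequality is preserved by mixing.
\end{proof}

\section{Proof of the characterization}\label{seproof}

We compare the hazard rates of $T_n$ and $S_n$ at $na$ separately for $a$ near
$0$, for $a$ in a compact subset of $(0,b_X)$, and for $a$ near $b_X$. A similar
division is used by Odlyzko and Richmond \cite{OR} for the log-concavity of high
convolutions. The letters $C$, $c'$ and $c''$ denote positive constants whose
values may change.

Let $Z\ge0$ have a non-zero absolutely continuous part, and let $Z_n$ be the sum
of independent copies $\zeta_1,\dots,\zeta_n$ of $Z$. For $0<a<b_Z$, the
function $\theta a-K_Z(\theta)$ is upper semicontinuous, strictly concave where
finite, and tends to $-\infty$ as $\theta\to\infty$. Let $\theta_Z(a)$ be its
unique maximizer over $[0,\infty)$, and let $I_Z(a)$ be the maximum. The function
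$I_Z$ is convex and hence continuous on $(0,b_Z)$. Cram\'er's theorem, which
needs no moment assumption \cite[Cor.~2.2.19]{DZ}, gives
\begin{equation}\label{eqcramer}
n^{-1}\log P(Z_n\ge na)\longrightarrow-I_Z(a).
\end{equation}

The following lemma is a differentiated form of (\ref{eqcramer}). A saddlepoint
approximation need not be available for $Z$ itself, so we apply one only to the
summands that fall in a convenient set.

\begin{lem}\label{lelocal}
Let $0<a<b_Z$ and $\eps>0$. There is a neighborhood $O$ of $a$ such that the
following hold for all large $n$ and $x\in nO$.
\begin{enumerate}[(a)]
\item $r_{Z_n}(x)\ge\theta_Z(a)-\eps$.
\item If $Z$ satisfies {\rm(H1)}, then $r_{Z_n}(x)\le\theta_Z(a)+\eps$.
\item If $a=K_Z'(\theta)$ for some $\theta\le0$, then
$f_{Z_n}(x)\ge\exp\{-n(\theta a-K_Z(\theta)+\eps)\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $\theta=\theta_Z(a)$ in (a) and (b), and the given $\theta$ in (c). It is
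enough to prove the claims with a fixed multiple of $\eps$. Choose a bounded
Borel set $D$ with $P(Z\in D)>0$ such that $U=(Z\mid Z\in D)$ has a bounded
density. Let $U_j$ be the sum of $j$ copies of $U$, let $u_j$ be its density,
and put $u_{j,\tau}(y)=e^{\tau y-jK_U(\tau)}u_j(y)$ and
$\sigma_\tau^2=K_U''(\tau)$. With $\varphi$ the standard normal density, the
local limit theorem gives
\[
\sup_y\left|\sigma_\tau\sqrt j\,u_{j,\tau}(y)
-\varphi\Big(\frac{y-jK_U'(\tau)}{\sigma_\tau\sqrt j}\Big)\right|\longrightarrow0,
\]
uniformly for $\tau$ in compact sets (see \cite[Section~XV.5]{Fe} and
\cite[Ch.~2]{Je}; the proof is uniform because the $u_{1,\tau}$ are uniformly
bounded and have a common bounded support). At $y=jK_U'(\tau)$ we have
\[
\frac1{r_{U_j}(y)}=\int_0^\infty e^{-\tau s}\,
\frac{u_{j,\tau}(y+s)}{u_{j,\tau}(y)}\,ds .
\]
The ratio in the integrand is at most $1+o(1)$ and tends to $1$ for each $s$. By
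dominated convergence and Fatou's lemma, applied along convergent sequences of
values of $\tau$, $r_{U_j}(y)\to\max(\tau,0)$ uniformly on compact sets. Put
$\nu=K_U'(\theta)$. It follows that there is $\eta>0$ such that, for large $j$,
\begin{equation}\label{eqprobe}
|r_{U_j}(y)-\max(\theta,0)|\le\eps
\quad\text{and}\quad u_{j,\theta}(y)\ge e^{-\eps j}
\qquad\text{if }|y-j\nu|\le\eta j .
\end{equation}

Let $P_\theta$ be the probability under which the $\zeta_i$ are i.i.d.\ with law
$e^{\theta z-K_Z(\theta)}dF_Z(z)$. Thus $dP=\rho_n(Z_n)\,dP_\theta$, where
$\rho_n(x)=e^{nK_Z(\theta)-\theta x}$. Put $2\kappa=P_\theta(\zeta_1\in D)$. Let
$J$ be the number of summands in $D$, let $\Sigma$ be their sum, and let
$R=Z_n-\Sigma$. Define
\[
\mathcal G_x=\{J\ge\kappa n,\ |x-R-J\nu|\le\eta J\},\qquad
\mathcal B=\{J<\kappa n\}\cup\{|\Sigma-J\nu|>\eta\kappa n/2\}.
\]
Let $\mathcal B'$ be defined as $\mathcal B$, but with $J$ and $\Sigma$ computed
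from $\zeta_2,\dots,\zeta_n$. Both $J$ and $\Sigma-J\nu$ are sums of bounded
i.i.d.\ terms, with $P_\theta$-means $2\kappa$ and $0$. By Hoeffding's
inequality, $P_\theta(\mathcal B)$ and $P_\theta(\mathcal B')$ are at most
$e^{-c'n}$ for large $n$. Also,
\begin{equation}\label{eqincl}
\mathcal B^c\cap\{|Z_n-x|\le\eta\kappa n/2\}\subseteq\mathcal G_x .
\end{equation}
Given $J$ and $R$, the variable $\Sigma$ has density $u_J$ under $P$. Therefore
the measure $P(Z_n\in dx,\mathcal G_{Z_n})$ has density
$\phi(x)=E[u_J(x-R);\mathcal G_x]\le f_{Z_n}(x)$, and
$P(Z_n>x,\mathcal G_x)=E[\Fb_{U_J}(x-R);\mathcal G_x]$. In cases (a) and (b),
(\ref{eqprobe}) yields
\begin{equation}\label{eqphi}
(\theta-\eps)P(Z_n>x,\mathcal G_x)\le\phi(x)\le(\theta+\eps)\Fb_{Z_n}(x).
\end{equation}
In these two cases, (\ref{eqcramer}) and the continuity of $I_Z$ show that for
any $c''>0$ we can choose $O$ so that, for large $n$,
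\begin{equation}\label{eqlow}
\Fb_{Z_n}(x)\ge\rho_n(x)e^{-c''n},\qquad x\in nO .
\end{equation}

To prove (a), we may assume $\theta>0$. By (\ref{eqincl}),
\[
P(Z_n>x,\mathcal G_x^c)\le\rho_n(x)\big(e^{-c'n}+e^{-\theta\eta\kappa n/2}\big).
\]
By (\ref{eqlow}) with $c''$ small, this is $o(\Fb_{Z_n}(x))$ uniformly on $nO$.
Now (a) follows from (\ref{eqphi}).

To prove (b), take $O\subset(a/2,\infty)$. On $nO$, the function $f_{Z_n}-\phi$
is the density of $P(Z_n\in dx,\mathcal G_{Z_n}^c)$. If $Z_n\in nO$, some
summand exceeds $a/2$, and by symmetry we may take it to be $\zeta_1$ at the
cost of a factor $n$. Removing $\zeta_1$ does not increase $J$ and changes
$\Sigma-J\nu$ by a bounded amount. Hence
$\mathcal G_{Z_n}^c\subseteq\mathcal B'$ for large $n$. By (H1) and Markov's
inequality, the $P_\theta$-density of $\zeta_1$ at $z\ge a/2$ is at most
$Ce^{\theta z-K_Z(\theta)}\Fb_Z(z-1)\le Ce^{\theta}$. As $\zeta_1$ is
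independent of the other summands,
\[
f_{Z_n}(x)-\phi(x)\le Cn\rho_n(x)P_\theta(\mathcal B')\le Cn\rho_n(x)e^{-c'n}.
\]
Together with (\ref{eqphi}) and (\ref{eqlow}), this gives (b).

For (c), (\ref{eqprobe}) gives
\[
\phi(x)=\rho_n(x)E_\theta[u_{J,\theta}(x-R);\mathcal G_x]
\ge\rho_n(x)e^{-\eps n}P_\theta(\mathcal G_x).
\]
Under $P_\theta$ we have $Z_n/n\to a$ in probability. If $O$ is small,
(\ref{eqincl}) shows that $P_\theta(\mathcal G_x)\to1$ uniformly on $nO$, and
(c) follows.
\end{proof}

Next we study a neighborhood of the origin. Put
$\gamma_k(x)=x^{k\alpha-1}/\Gamma(k\alpha)$ for $x>0$, so that
$\gamma_k=\gamma_1^{*k}$. We rescale $c$ and $d$ so that (H2) reads
$f_X\ge c\gamma_1$ and $f_Y\le d\gamma_1$ on $(0,\delta)$. By (H1), $f_Y$ is
bounded on $[\delta,\infty)$. So there is $C_0>0$ such that
$f_Y(x)\le de^{C_0x}\gamma_1(x)$ for all $x>0$, and then
\begin{equation}\label{eqgam}
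f_Y^{*k}(x)\le d^ke^{C_0x}\gamma_k(x),\qquad x>0,\ k\ge1 .
\end{equation}

\begin{lem}\label{leleft}
Under {\rm(H1)} and {\rm(H2)}, there is $\eps>0$ such that
$f_{S_n}\le f_{T_n}$ on $(0,\eps n)$ for all large $n$.
\end{lem}

\begin{proof}
Fix $0<c_1<c$ and $d_1>d$, with $d_1\le c_1$ if $p=q$. Let $\xi_1,\xi_2,\dots$
be independent gamma variables with shape $\alpha$. The relation between the
gamma and Dirichlet laws gives
\[
(\gamma_1 1_{(0,\delta)})^{*k}(x)
=\gamma_k(x)\,P\Big(x\max_{i\le k}\xi_i<\delta\sum_{i\le k}\xi_i\Big).
\]
Choose $B$ with $P(1/B<\xi_1<B)\ge c_1/c$, and then $A\ge B^2/\delta$ with
$e^{C_0/A}d<d_1$. If $k\ge Ax$, the event above occurs whenever all the $\xi_i$
lie in $(1/B,B)$. Writing $k_0=\lceil Ax\rceil$, we obtain
\begin{equation}\label{eqfT}
f_{T_n}(x)\ge\sum_{k=k_0}^n\binom nk p^{n-k}c_1^k\gamma_k(x).
\end{equation}
By (\ref{eqgam}), $f_{S_n}(x)\le e^{C_0x}\sum_{k=1}^nw_k$, where
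$w_k=\binom nk q^{n-k}d^k\gamma_k(x)$. If $p=q=0$, only $k=n$ contributes to
both sums, and $\eps=1/A$ works.

Assume now $p>0$. If $q=0$, replace $q$ by $p/2$ in the upper bound. Up to
factors bounded above and below independently of $n$, $k$ and $x$,
\begin{equation}\label{eqratio}
\frac{w_{k+1}}{w_k}\asymp\frac{n-k}{k}\Big(\frac xk\Big)^\alpha,\qquad 1\le k<n.
\end{equation}
If $x<\eps n$ and $1\le k<k_0$, the right-hand side is at least
$((A\eps)^{-1}-1)A^{-\alpha}$. Thus $\sum_{k<k_0}w_k$ is an arbitrarily small
multiple of $w_{k_0}$ when $\eps$ is small. Moreover,
$e^{C_0x}\le e^{C_0k/A}$ for $k\ge k_0$. So, for small $\eps$ and large $n$,
\begin{equation}\label{eqfS}
f_{S_n}(x)\le\sum_{k=k_0}^n\binom nk q^{n-k}d_1^k\gamma_k(x).
\end{equation}
If $p=q$, we compare (\ref{eqfT}) and (\ref{eqfS}) term by term.

If $p>q$, choose $\beta\in(0,1)$ with
$(q/p)^{1-\beta}\max(1,d_1/c_1)^\beta<1$, and let $k_1=\lfloor\beta n\rfloor$.
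For small $\eps$ and large $n$ we have $k_0\le k_1$, and each term of
(\ref{eqfS}) with $k\le k_1$ is at most half of the corresponding term of
(\ref{eqfT}). The terms of (\ref{eqfS}) also satisfy (\ref{eqratio}), so from
$k_1$ on their successive ratios are at most $1/2$ if $\eps$ is small. The terms
with $k>k_1$ then add up to at most the term with $k=k_1$. This completes the
proof.
\end{proof}

We combine both lemmas in a form that will be needed again in
Section~\ref{serandom}. Consider the condition
\begin{equation}\label{eqdom}
\begin{gathered}
b_X\le b_Y,\text{ and for each }\theta\ge0\text{ with }K_Y(\theta)<\infty\\
\text{there is }\theta'>\theta\text{ with }K_X(\theta')<\infty .
\end{gathered}
\end{equation}
It follows from (H1) and (H3). In cases (b) and (c), $K_X$ is finite everywhere.
In case (a), there are $0<h_1<h_2$ and $x_0>0$ such that
\begin{equation}\label{eqh12}
r_Y\le h_1<h_2\le r_X\quad\text{on }(x_0,\infty),
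\end{equation}
so $K_Y=\infty$ on $(h_1,\infty)$ and $K_X<\infty$ on $(-\infty,h_2)$.

\begin{prop}\label{prbulk}
Assume {\rm(H1)}, {\rm(H2)}, {\rm(\ref{eqlap})}, {\rm(\ref{eqess})} and
{\rm(\ref{eqdom})}. For every $0<A<b_X$, we have $r_{T_n}\ge r_{S_n}$ on
$(0,nA]$ for all large $n$.
\end{prop}

\begin{proof}
By (\ref{eqdom}), $EX<\infty$. Let first $0<a\le EX$. Since the support of $X$
starts at $0$, there is $\theta\le0$ with $K_X'(\theta)=a$. There is also
$\tau<0$ such that
\begin{equation}\label{eqgap}
\tau a-K_Y(\tau)>\theta a-K_X(\theta).
\end{equation}
Indeed, if $\theta<0$ we take $\tau=\theta$ and use (\ref{eqlap}). If
$\theta=0$, any $\tau<0$ close to $0$ works, because $a=EX<EY$. If $S_n>na/2$,
some summand exceeds $a/2$, and $f_Y$ is bounded on $[a/2,\infty)$. Hence
\[
f_{S_n}(x)\le CnP(S_{n-1}\le x)\le Cne^{(n-1)K_Y(\tau)-\tau x},\qquad x>na/2 .
\]
By (\ref{eqgap}) and Lemma~\ref{lelocal}(c), $a$ has a neighborhood $O$ such
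that $f_{S_n}\le f_{T_n}$ on $nO$ for large $n$. By Lemma~\ref{leleft} and
compactness, there is $a_0\in(EX,b_X)$ such that $f_{S_n}\le f_{T_n}$ on
$(0,na_0)$ for large $n$. As $q^n\le p^n$ and $S_n$ is absolutely continuous on
$(0,\infty)$, we also have $\Fb_{S_n}\ge\Fb_{T_n}$ there. Thus
$r_{S_n}\le r_{T_n}$ on $(0,na_0)$.

Let now $EX<a<b_X$ and $\theta=\theta_Y(a)$. If $\theta>0$, maximality gives
$K_Y'(\theta)\le a$, so $K_X'(\theta)<a$ by (\ref{eqess}). If $\theta=0$, then
$K_X'(\theta)=EX<a$ as well. Since $K_X$ is finite beyond $\theta$, it follows
that $\theta_X(a)>\theta_Y(a)$. By Lemma~\ref{lelocal}(a) and (b), $a$ has a
neighborhood $O$ such that $r_{T_n}>r_{S_n}$ on $nO$ for large $n$. Finitely
many such neighborhoods cover $[a_0,A]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmain}]
Clearly (ii) implies (i). Assume (i). By (H2), $X$ and $Y$ have different laws,
and so do $T_n$ and $S_n$, by uniqueness of Laplace transforms. As
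$T_n\st S_n$ and $EX<\infty$, we obtain (\ref{eqlap}) and $EX<EY$. For
$\theta>0$ with $K_Y(\theta)<\infty$, consider the probability densities on
$\mathbb R$
\[
\theta e^{\theta x-nK_X(\theta)}\Fb_{T_n}(x)\qquad\text{and}\qquad
\theta e^{\theta x-nK_Y(\theta)}\Fb_{S_n}(x).
\]
They are different, and by (\ref{eqhr}) they are ordered in likelihood ratio.
Their means are $nK_X'(\theta)-1/\theta$ and $nK_Y'(\theta)-1/\theta$, the first
being finite by (\ref{eqdom}). This proves (\ref{eqess}). (Its non-strict form
is a case of an inequality of Cap\'era\`a \cite{Ca}.)

Assume (iii). By (P1) and Proposition~\ref{prbulk}, it suffices to find
$A<b_X$ such that $r_{T_n}\ge r_{S_n}$ on $(nA,nb_X)$ for large $n$.

Under (H3a), (\ref{eqh12}) and Lemma~\ref{letail} allow us to take
$A=x_0+1/(h_2-h_1)$.

Under (H3b), let $b=b_X$, and choose $h>0$ and $x_0\in(0,b)$ with $r_X\ge h$ on
$(x_0,b)$. Then $X\hr W$, where $W=\min(x_0+E_0/h,b)$ is IFR. By
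Lemma~\ref{lelocal}(b), $r_{S_n}\le\theta_Y(b)+1$ on $nO$ for large $n$, where
$O$ is an open interval containing $b$. Since $K_W'<b$ everywhere,
$\theta_W(a)\to\infty$ as $a\uparrow b$. Choose $A\in O$, $A<b$, with
$\theta_W(A)\ge\theta_Y(b)+2$. By Lemma~\ref{lelocal}(a), the sum of $n$ copies
of $W$ has hazard rate at least $\theta_Y(b)+1$ near $nA$. As this sum is IFR,
the bound holds on all of $(nA,nb)$. By Theorem~\ref{thone}, it holds for
$r_{T_n}$ too.

Under (H3c), rescale $m$ so that $mr_Y\le1<h\le mr_X$ on $(x_0,\infty)$, for
some $h$ and $x_0$. The function $m$ is decreasing, and its right derivative
$m'$ tends to $0$. Let $\ell_a(y)=m(a)+m'(a)(y-a)$. By convexity, $\ell_a\le m$
on $(x_0,\infty)$, and $\ell_a(0)\le m(a)+2m(a/2)\to0$ as $a\to\infty$. Since
$f_Y$ is bounded and $\Fb_Y(x_0)>0$, we get $\Fb_Y\ge\ell_af_Y$ on $\mathbb R$
for large $a$. Convolving with the law of $S_{n-1}$, and using the
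exchangeability of the summands, we find
$\Fb_{S_n}(x)\ge\ell_a(x/n)f_{S_n}(x)$. For $n\ge2$ both sides are continuous,
so
\[
r_{S_n}(na)\le1/m(a).
\]
Now fix $B>1/(h-1)$ and put $a'=a-Bm(a)$. Then
$m(a')\le m(a)(1+B|m'(a')|)$, and $r_X\ge h/m(a')$ on $(a',\infty)$ for large
$a$. Lemma~\ref{letail}(a) gives
\[
m(a)\,r_{T_n}(na)\ge\frac{h}{1+B|m'(a')|}-\frac1B .
\]
The right-hand side does not depend on $n$ and exceeds $1$ for all large $a$.
This completes the proof.
\end{proof}

\section{Stochastic comparisons of random sums in the hr order}\label{serandom}

In this section $T_n=X_1+\dots+X_n$, $S_n=Y_1+\dots+Y_n$ and $T_0=S_0=0$.
Random indices take values in $\{0,1,\dots\}$ and are independent of the
summands. To conclude that $T_N\hr S_M$, \cite[Thm.~5.4]{San} assumes, among
other things, the inequality between measures
\begin{equation}\label{eqsy}
\Fb_{S_m}\,dF_{T_n}-\Fb_{T_n}\,dF_{S_m}\ \ge\
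\Fb_{T_m}\,dF_{S_n}-\Fb_{S_n}\,dF_{T_m}
\end{equation}
for all $n<m$ in the supports of $N$ and $M$, respectively. As noted there,
(\ref{eqsy}) is the diagonal case of the condition in \cite{SY}. It is very
restrictive when $M$ is unbounded.

\begin{prop}\label{prrigid}
Let $(X_i)$ and $(Y_i)$ be i.i.d.\ sequences of non-negative variables, neither
of them almost surely zero. If {\rm(\ref{eqsy})} holds for some $n\ge1$ and
infinitely many $m$, then $X_1$ and $Y_1$ have the same law.
\end{prop}

\begin{proof}
Integrate (\ref{eqsy}) over a bounded Borel set $D$ and let $m\to\infty$. Since
$T_m,S_m\to\infty$ almost surely, we get $P(T_n\in D)\ge P(S_n\in D)$. Thus
$T_n$ and $S_n$ have the same law, and Laplace transforms give the result.
\end{proof}

Our first alternative to (\ref{eqsy}) assumes that the hazard rates of the
summands are separated by constants. Hypotheses of this kind were used by Miller
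\cite{Mi} for pathwise comparisons of renewal and Poisson processes. The
following lemma is the induction step. Note that $V$ itself need not be IFR.

\begin{lem}\label{lestep}
Let $E_0$ be exponential. Let $V\ge0$ be either zero, or unbounded and having a
continuous density on $[0,\infty)$ apart from a possible atom at $0$. Suppose
that $H=E_0+V$ is IFR. If $X,Y,U,V'\ge0$ satisfy $X\hr E_0\hr Y$ and
$U\hr V\hr V'$, then
\[
X+U\hr H\hr Y+V'.
\]
\end{lem}

\begin{proof}
We may assume that $E_0$ has mean $1$. If $V=0$, then $U=0$, and $Y+V'$ is a
mixture of translates of $Y$, so its hazard rate is at most $1$. Assume then
that $V\ne0$. The density of $H$ is $h(t)=P(V\le t<H)$.

For the first inequality, (P3) and the representation in the proof of
Theorem~\ref{thone} reduce us to $X=\min(E_0,v)$ with $0\le v\le\infty$. This
variable is IFR, so $X+U\hr X+V$. If $v=\infty$ we are done. Otherwise, by lack
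of memory, $\Fb_{X+V}(t)=\Fb_H(t)-e^{-v}h(t-v)$. As $H$ is IFR,
\[
\frac{h(t-v)}{\Fb_H(t)}=r_H(t-v)\,\frac{\Fb_H(t-v)}{\Fb_H(t)}
\]
is increasing in $t$. Hence $X+V\hr H$.

For the second inequality, let $\pi=P(V=0)\ge\pi'=P(V'=0)$ and $w=h/\Fb_V$. From
$\Fb_H=\Fb_V+h$ and $h'=f_V-h$ we get, on $[0,\infty)$,
\begin{equation}\label{eqodds}
r_H=\frac w{1+w},\qquad w(0)=\frac\pi{1-\pi},\qquad w'+w=(1+w)r_V .
\end{equation}
In particular $w'\ge0$. The hazard rate bounds imply that $Y$ is absolutely
continuous, and that $V'$ is absolutely continuous on $(0,\infty)$. Fix $t>0$
and define on $[0,t]$
\[
a(v)=r_Y(t-v)\le1,\qquad b(v)=r_{V'}(v)\le r_V(v),\qquad
\Phi(v)=\Fb_Y(t-v)\Fb_{V'}(v).
\]
Then $\Phi'=(a-b)\Phi$. The density $g$ and the survival function $\bar G$ of
$Y+V'$ satisfy
\[
g(t)=\pi'f_Y(t)+\int_0^tab\,\Phi,\qquad
\bar G(t)=\pi'\Fb_Y(t)+\int_0^tb\,\Phi+\Phi(t).
\]
Using $f_Y\le\Fb_Y$ and the monotonicity of $w$, and then integrating
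$(w\Phi)'$, we obtain
\begin{align*}
w(t)\big(\bar G(t)-g(t)\big)&\ge\int_0^twb(1-a)\Phi+w(t)\Phi(t)\\
&=w(0)\Phi(0)+\int_0^t(w'+wa-wab)\Phi .
\end{align*}
By (\ref{eqodds}), $w(0)\Phi(0)\ge\pi'f_Y(t)$ and
$w'+wa\ge a(w'+w)\ge(1+w)ab$. So the last expression is at least $g(t)$. This
means that $r_{Y+V'}(t)\le w(t)/(1+w(t))=r_H(t)$.
\end{proof}

\begin{thm}\label{thsep}
Let $(X_i)$ and $(Y_i)$ be sequences of independent non-negative variables such
that $X_i\hr E_i\hr Y_i$, where $E_i$ is exponential with rate $\lambda_i$. Let
$N\hr L\hr M$ be random indices, and put $\pi_i=P(L=i\mid L\ge i)$. If
$\lambda_i\pi_i$ is increasing on $\{i\ge1:P(L\ge i)>0\}$, then $T_N\hr S_M$.

In particular, the conclusion holds if all the $\lambda_i$ are equal, $N\hr M$,
and one of $N$, $M$ is discrete IFR (for instance, Poisson, binomial or
geometric).
\end{thm}

\begin{proof}
Replacing $N$ and $L$ by $\min(N,k)$ and $\min(L,k)$ preserves the hypotheses,
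and (\ref{eqhr}) passes to the limit as $k\to\infty$. So we may assume that $L$
has a largest value $k$. Take the $E_i$ independent. For $0\le i\le k$, let
$U_i$, $V_i$ and $V_i'$ have the laws of
\[
\Big(\sum_{j=i+1}^NX_j\Bigm|N\ge i\Big),\qquad
\Big(\sum_{j=i+1}^LE_j\Bigm|L\ge i\Big),\qquad
\Big(\sum_{j=i+1}^MY_j\Bigm|M\ge i\Big),
\]
with $U_i=0$ if $P(N\ge i)=0$.

For $1\le i\le k$, the variable $E_i+V_i$ is IFR. This is a classical fact on
shock models \cite{AP}, whose proof we recall. Let $g_j$ be the density of
$E_i+\dots+E_j$. The hazard rate of $E_i+V_i$ at $t$ is the average of
$\lambda_j\pi_j$, $i\le j\le k$, with weights proportional to
$P(L\ge j)g_j(t)/\lambda_j$. Since $g_j$ is log-concave, $g_{j+1}/g_j$ is
increasing. So the weights increase with $t$ in likelihood ratio, and the
average increases.

We show by backward induction that $U_i\hr V_i\hr V_i'$. This holds for $i=k$,
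as $U_k=V_k=0$. If it holds for some $i\ge1$, Lemma~\ref{lestep} gives
\[
X_i+U_i\hr E_i+V_i\hr Y_i+V_i' .
\]
On $[0,\infty)$, the survival functions of $U_{i-1}$, $V_{i-1}$ and $V_{i-1}'$
are those of these three variables multiplied by $P(N\ge i\mid N\ge i-1)$,
$P(L\ge i\mid L\ge i-1)$ and $P(M\ge i\mid M\ge i-1)$, the first being taken as
$0$ when undefined. These constants are in increasing order, because
$N\hr L\hr M$, so (\ref{eqhr}) is preserved. The case $i=0$ gives the theorem.
\end{proof}

For large portfolios no global bound on the hazard rates is needed. We first
record a saddlepoint estimate. Its proof follows the usual Fourier method
(cf.\ \cite{Je}), and we include it because we need a bound that is uniform in
both $n$ and $\theta$.

\begin{lem}\label{lecp}
Let $Z$ be compound Poisson, with positive bounded jumps having a bounded
density, and let $Z_n$ be the sum of $n$ copies of $Z$. There are $\theta_0$ and
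$C$ such that, for $n\ge1$, $\theta\ge\theta_0$ and $x=nK_Z'(\theta)$,
\[
|r_{Z_n}(x)-\theta|\le C/x .
\]
\end{lem}

\begin{proof}
Let $\lambda$ be the Poisson mean, $X$ a jump and $b=b_X$. After tilting by
$\theta$, $Z_n$ is compound Poisson with Poisson mean
$\Lambda=n\lambda Ee^{\theta X}$ and jump density
$f_\theta(y)=e^{\theta y}f_X(y)/Ee^{\theta X}$. Let $\chi$ be the characteristic
function of $f_\theta$. As $\theta\to\infty$, we have
$Ee^{\theta X}=e^{(b+o(1))\theta}$, and $f_\theta$ concentrates at $b$. Thus, if
$\theta_0$ is large, then $\Lambda$ is large, $x\asymp\Lambda$, $x>b$,
$\theta=O(\log\Lambda)$ and $\|f_\theta\|_\infty\le\Lambda^{1/4}$.

The terms with fewer than two jumps put no mass on $(b,\infty)$. Set
\[
\psi(t)=e^{-\Lambda-itx}\big(e^{\Lambda\chi(t)}-1-\Lambda\chi(t)\big).
\]
This function is integrable, since
$|e^z-1-z|\le|z|^2\max(1,e^{\operatorname{Re}z})$ and
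$\int|\chi|^2\le2\pi\|f_\theta\|_\infty$. Fourier inversion gives
\begin{equation}\label{eqfour}
1-\frac{\theta}{r_{Z_n}(x)}
=\int\psi(t)\frac{it}{\theta+it}\,dt\Big/\int\psi(t)\,dt .
\end{equation}
For $|t|>\pi/b$, the set $\{y\in[0,b]:1-\cos ty<s^2\}$ has measure at most $Cs$.
Taking $s$ to be a small multiple of $1/\|f_\theta\|_\infty$ gives
$1-\operatorname{Re}\chi(t)\ge c'\Lambda^{-1/2}$. So this range contributes
$O(\Lambda^3e^{-c'\sqrt\Lambda})$ to both integrals. For $|t|\le\pi/b$,
\[
\psi(t)=e^{-\Lambda v(t)+i\omega(t)}+O(\Lambda e^{-\Lambda}),\qquad
c't^2\le v(t)\le Ct^2,\quad|\omega(t)|\le C\Lambda|t|^3,
\]
where $v=1-\operatorname{Re}\chi$ and
$\omega(t)=\Lambda\operatorname{Im}\chi(t)-tx$. Hence the denominator in
(\ref{eqfour}) is at least $c'\Lambda^{-1/2}$. The numerator is real, and up to
the exponentially small terms its absolute value is at most
\[
\int e^{-c'\Lambda t^2}\Big(\frac{t^2}{\theta^2}+\frac{C\Lambda t^4}{\theta}\Big)dt
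=O(\theta^{-1}\Lambda^{-3/2}).
\]
Therefore $1-\theta/r_{Z_n}(x)=O(1/(\theta\Lambda))$, which is the claim.
\end{proof}

\begin{thm}\label{thpois}
Let $(X_i)$ and $(Y_i)$ be i.i.d.\ copies of absolutely continuous positive
variables $X$ and $Y$ that satisfy {\rm(H1)} and {\rm(H2)}. In {\rm(a)} and
{\rm(b)}, let $N_n$ and $M_n$ be Poisson with means $n\lambda$ and $n\mu$, where
$0<\lambda\le\mu$ and $n=1,2,\dots$
\begin{enumerate}[(a)]
\item Assume {\rm(H3a)}. Then $T_{N_n}\hr S_{M_n}$ holds for some $n$ if and
only if it holds for all large $n$, if and only if
\begin{align*}
\lambda E[1-e^{\theta X}]&<\mu E[1-e^{\theta Y}]&&\text{for all }\theta<0,\\
\lambda E[Xe^{\theta X}]&<\mu E[Ye^{\theta Y}]&&\text{for all }\theta\ge0
\text{ such that }Ee^{\theta Y}<\infty .
\end{align*}
These inequalities hold whenever $X\st Y$.
\item Assume instead that $X$ and $Y$ are bounded and have bounded densities. If
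$X\st Y$, then $T_{N_n}\hr S_{M_n}$ for all large $n$.
\item Statement {\rm(b)} also holds for negative binomial indices with
generating functions $((1-\rho)/(1-\rho z))^n$ and
$((1-\sigma)/(1-\sigma z))^n$, respectively, where $0<\rho\le\sigma<1$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $N=N_1$, $M=M_1$, $X^\star=T_N$ and $Y^\star=S_M$. The variables to be
compared are sums of $n$ copies of $X^\star$ and $Y^\star$, both of which are
unbounded. We have $f_{X^\star}\ge P(N=1)f_X$. By (\ref{eqgam}),
\begin{equation}\label{eqstar}
f_{Y^\star}(x)\le e^{C_0x}\sum_{k\ge1}P(M=k)d^k\gamma_k(x).
\end{equation}
The right-hand side is locally bounded on $(0,\infty)$, and is equivalent to
$P(M=1)d\gamma_1(x)$ as $x\downarrow0$. Moreover, $P(N=0)\ge P(M=0)$, with
equality only when $N$ and $M$ have the same law. So $(X^\star,Y^\star)$
satisfies (H2), and (H1) needs to be checked only for large $x$.

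For part (a), we start from (\ref{eqh12}). Lemma~\ref{letail}(b) gives
$f_{S_k}(x)\le h_1\Fb_{S_k}(x)$ for $k<x/x_0$. Since $\gamma_k(x)\le e^x$ when
$k\alpha\ge1$, the terms of (\ref{eqstar}) with $k\ge x/x_0$ add up to a
quantity that decays faster than any exponential. On the other hand,
$\Fb_{Y^\star}(x)\ge c'e^{-h_1x}$. Thus $\limsup r_{Y^\star}\le h_1$, which also
gives (H1).

Next, fix a small $\eps>0$. Lemma~\ref{letail}(a), applied to each
$k\le\eps x$, gives
\[
f_{X^\star}(x)\ge\Big(h_2-\frac{1}{\eps^{-1}-x_0}\Big)
\big(\Fb_{X^\star}(x)-P(N>\eps x)\big).
\]
Here $P(N>\eps x)=e^{-(\eps+o(1))x\log x}$. With $k=\lceil\eps x/2\rceil$,
\[
\Fb_{X^\star}(x)\ge P(N=k)\Fb_X(2/\eps)^k=e^{-(\eps/2+o(1))x\log x}.
\]
Hence $\liminf r_{X^\star}\ge h_2$, and Theorem~\ref{thmain} applies. Since
$K_{X^\star}(\theta)=\lambda(Ee^{\theta X}-1)$, and similarly for $Y^\star$,
conditions (\ref{eqlap}) and (\ref{eqess}) are the inequalities in (a). They
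hold if $X\st Y$, because the integrands are positive and strictly increasing,
the laws of $X$ and $Y$ differ, and the left-hand sides are finite by
(\ref{eqdom}).

In part (b), conditions (\ref{eqlap}) and (\ref{eqess}) hold for
$(X^\star,Y^\star)$ for the same reason, and (\ref{eqdom}) is clear. By
Lemma~\ref{lecp}, $r_{Y^\star}$ differs by $o(1)$ from the inverse function of
$K_{Y^\star}'$, whose derivative tends to $0$. So, for large $x$, we have
$r_{Y^\star}\ge r_{Y^\star}(x)-1$ on $[x-1,x]$, and
\[
\Fb_{Y^\star}(x-1)\ge\Fb_{Y^\star}(x)e^{r_{Y^\star}(x)-1}\ge f_{Y^\star}(x).
\]
This is (H1). By Proposition~\ref{prbulk} and (P1), it remains to compare the
hazard rates at $x\ge nA$, for some fixed large $A$. Write
$x=nK_{X^\star}'(\theta)=nK_{Y^\star}'(\tau)$, where $A$ is chosen so that
Lemma~\ref{lecp} applies to both $\theta$ and $\tau$. Since
$y(e^{\theta y}-1)$ is non-negative and increasing in $y\ge0$,
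\[
K_{Y^\star}'(\theta)-K_{X^\star}'(\theta)\ge\Delta:=\mu EY-\lambda EX>0 .
\]
Therefore $\tau<\theta$, and
$x+n\Delta\le nK_{Y^\star}'(\theta)\le xe^{b_Y(\theta-\tau)}$. It follows that
$\theta-\tau\ge b_Y^{-1}\log(1+n\Delta/x)\ge c'n/x$. By Lemma~\ref{lecp},
\[
r_{T_{N_n}}(x)-r_{S_{M_n}}(x)\ge(c'n-C)/x,
\]
which is positive for all $x\ge nA$ once $n$ is large.

For part (c), define $\omega_X$ and $\omega_Y$ by
$\rho Ee^{\omega_XX}=\sigma Ee^{\omega_YY}=1$. Then $\omega_X>\omega_Y>0$. The
function $e^{\omega_Xx}f_{X^\star}(x)/(1-\rho)$ is the renewal density of the
bounded, compactly supported density $\rho e^{\omega_Xx}f_X(x)$. It therefore
has a positive finite limit \cite[Section~XI.3]{Fe}. So
$r_{X^\star}(x)\to\omega_X$, and likewise $r_{Y^\star}(x)\to\omega_Y$. This
gives (H1) and (H3a). Finally,
\[
K_{X^\star}(\theta)=-\log\Big(1+\frac{\rho}{1-\rho}E[1-e^{\theta X}]\Big),\qquad
K_{X^\star}'(\theta)=\frac{\rho E[Xe^{\theta X}]}{1-\rho Ee^{\theta X}}
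\]
for $\theta<\omega_X$, and $K_{Y^\star}$ is finite exactly on
$(-\infty,\omega_Y)$, where it has the analogous form. Hence $X\st Y$ implies
(\ref{eqlap}) and (\ref{eqess}) for $(X^\star,Y^\star)$, and
Theorem~\ref{thmain} completes the proof.
\end{proof}

\begin{rem}
Parts (b) and (c) need no separation in the right tail, so the two claim laws
may have the same support. The randomness of the index is essential in
Theorem~\ref{thpois}: the claims of Example~\ref{exnever} satisfy $T_n\hr S_n$
for no $n$, yet by (a) their compound Poisson sums are ordered for all large
$n$. Theorems~\ref{thmain} and \ref{thpois} do not give an explicit value of $n$
from which the order holds, and they do not cover lattice laws.
\end{rem}

\end{document}
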